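\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\toAS}{\xrightarrow{a.s.}}
\newcommand{\toD}{\xrightarrow{d}}

\title{A Short Proof of Strong Convergence for\\
Generalized Sequential Monte Carlo Redistricting Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Monte Carlo (SMC) is a standard way to build the ensembles against
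which redistricting plans are judged. \citet{osullivan2026} show that their
generalized sampler (gSMC) converges almost surely in total variation and obeys
a central limit theorem. We give a self-contained proof of this theorem that
takes about one page. First, we rescale the particle measure by the exact
acceptance probabilities, which cancels the only denominator that rejection
introduces. Second, we observe that the rescaled measure follows a linear
recursion, even when the algorithm gets stuck. One induction then gives both
limits, with no stopping times and no limit theorem for particle filters,
martingales or random sums. Finally, we show that the same theorem covers all
three sampling spaces and allows Markov chain Monte Carlo moves after every
stage.
\end{abstract}

\noindent\textbf{\textit{Keywords}}\quad redistricting simulation
\textbullet\ Sequential Monte Carlo \textbullet\ rejection sampling
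\textbullet\ central limit theorem

\section{Introduction}

A simulated ensemble of districting plans is a useful benchmark only if one
knows which distribution it represents. Markov chain Monte Carlo (MCMC)
samplers build the ensemble by perturbing a complete plan
\citep[e.g.,][]{deford2021}, whereas Sequential Monte Carlo (SMC) samplers grow
many plans together, one split at a time \citep{mccartan2023}. The generalized
SMC (gSMC) algorithm of \citet{osullivan2026} extends the second approach to
multi-member districts and large maps. Its guarantee, their Theorem~3.1, is that
the weighted sample converges almost surely to the target and that sample
averages are asymptotically normal.

The obstacle to proving this is rejection. Each stage keeps proposing splits
until $N$ of them are valid, so the number of proposals is random, and it is
infinite if none of the current plans can be split. The existing proof, which is
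the only one we know of, treats gSMC as an alive particle filter
\citep{legland2006,delmoral2015} on pairs of plans. It shows by a separate
argument that the filter eventually stops getting stuck, takes a union bound
over the values of a stopping time, and passes to the limit through a nonlinear
reweighting map. For asymptotic normality it refers to the proof of
\citet[Theorem~4]{legland2006}, which relies on a central limit theorem for
random sums, and indicates how the stopping rule should be changed. MCMC moves
need a further argument, based on a martingale limit theorem of
\citet{douc2008}.

In this paper, we prove the same theorem without these steps. First, we look
only at accepted proposals. Given the past, they are $N$ independent draws from
one distribution, as in the accept--reject filter of \citet{kunsch2005}. No
stopping time appears.

Second, we multiply the particle measure by the normalizing constant of that
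distribution. The algorithm cannot compute this number, but it does not need to,
because a common factor has no effect on normalized weights. The factor is
familiar from likelihood estimation with auxiliary and rejection-based filters
(\citealp{pitt1999}; \citealp[Section~3.4]{kunsch2005};
\citealp[Section~4.2]{schmon2019}). It makes each stage conditionally unbiased
for a fixed linear function of the previous one. It also vanishes exactly when
the algorithm gets stuck, so a stuck run is simply the zero measure and obeys the
same recursion as any other run.

Finally, we obtain both limits from one induction on this recursion, and divide
by the total mass once, at the end. Linear error decompositions for unnormalized
particle measures are classical \citep{delmoral2004}, and \citet{delmoral2015}
use one to show that their alive filter is unbiased. Factoring a characteristic
function stage by stage is also standard \citep{chopin2004,chan2013}. We do not
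claim any of these devices as new. Our contribution is to combine them so that
the random number of proposals, the possibility of getting stuck and the
nonlinear reweighting all drop out.

Section~\ref{sec-main} and Appendix~\ref{app-main} contain the whole proof. It
quotes only Hoeffding's inequality, the Borel--Cantelli lemma, L\'evy's
continuity theorem and Slutsky's lemma. Section~\ref{sec-ext} then recovers the
accompanying results on sampling spaces, MCMC moves and normalizing constants.

\section{The Problem Formulation}

\subsection{Setup}

The map is a finite connected graph $G$ whose vertices carry populations. A
\emph{region} is a connected induced subgraph together with a number of seats.
An \emph{$r$-region plan} $\xi$ is an unordered collection of $r$ regions that
partition the vertices and whose seats add up to a prescribed total. Complete
plans have $r=D$ regions. A region is \emph{balanced} if its population per seat
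lies in a prescribed interval. We write $\tau(H)$ for the number of spanning
trees of a graph or multigraph $H$, and $\tau(\xi)$ for the product of $\tau$
over the regions of $\xi$.

\subsection{Target Distribution}

For $r=1,\dots,D$, the target on $r$-region plans is
\begin{equation}\label{eq-target}
\pi_r(\xi)=\gamma_r(\xi)/Z_r,\qquad
\gamma_r(\xi)=e^{-J(\xi)}\,\tau(\xi)^{\rho},
\end{equation}
where $\rho\ge0$ and $Z_r>0$ is the total mass of $\gamma_r$. The score $J$ is
infinite on plans that violate balance or another hard constraint, including the
region sizes allowed at stage $r$. Let $\X_r$ be the support of $\gamma_r$. The
only element of $\X_1$ is the undivided map.

The proof does not use the form of Equation~\ref{eq-target}. Throughout
Section~\ref{sec-main}, $\X_r$ may be any nonempty finite set of \emph{states}
with positive masses $\gamma_r$, provided that $\X_1$ is a single point. For a
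measure $\mu$ and a real function $f$, we write $\mu(f)=\sum_x\mu(x)f(x)$.

\section{The Convergence Theorem}\label{sec-main}

\subsection{The gSMC Algorithm}

The algorithm takes forward kernels $M_r(y\mid x)$, which propose a split of
$x\in\X_{r-1}$, and backward kernels $L_{r-1}(x\mid y)$. A proposal may fall
outside $\X_r$. We call $x\in\X_{r-1}$ a \emph{parent} of $y\in\X_r$ if
$M_r(y\mid x)>0$, and in that case define the weight
\begin{equation}\label{eq-weight}
w_r(x,y)=\frac{\gamma_r(y)\,L_{r-1}(x\mid y)}{\gamma_{r-1}(x)\,M_r(y\mid x)}.
\end{equation}
Otherwise we set $w_r(x,y)=0$.

\begin{algo}[gSMC with $N$ particles]\label{alg}
Set $\hat\pi_1^N=\pi_1$. For $r=2,\dots,D$:
\begin{enumerate}
\item Independently for $i=1,\dots,N$, draw $X\sim\hat\pi_{r-1}^N$ and then
$Y\sim M_r(\cdot\mid X)$, repeating both draws until $Y\in\X_r$. Call the
accepted pair $(X_r^i,Y_r^i)$.
\item Let $\hat\pi_r^N$ be the probability measure proportional to
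$\sum_{i=1}^N w_r(X_r^i,Y_r^i)\,\delta_{Y_r^i}$.
\end{enumerate}
\end{algo}

A run \emph{fails} at stage $r$ if the acceptance probability in the first step
is zero, or if all weights in the second step are zero. From that stage on, its
output may be taken to be any probability measure. Runs with different $N$ may
be placed on a common probability space in any way.

\begin{assumption}[Backward Support]\label{ass}
For $r=2,\dots,D$ and $y\in\X_r$, the backward kernel $L_{r-1}(\cdot\mid y)$ is
a probability distribution on the parents of $y$.
\end{assumption}

This follows from the two hypotheses under which
\citet[Appendix~A.4]{osullivan2026} prove the theorem. Their
\emph{reachability} says that every $y$ has a parent, and their
\emph{support-compatibility} says that the support of $L_{r-1}(\cdot\mid y)$ is
exactly the set of parents. Assumption~\ref{ass} asks only for an inclusion. As
in their theorem, some states may have no valid split at all.

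For $x\in\X_{r-1}$ and a function $f$ on $\X_r$, define
\begin{gather*}
a_r(x)=\sum_{y\in\X_r}M_r(y\mid x),\qquad
Q_rf(x)=\sum_{y\in\X_r}M_r(y\mid x)\,w_r(x,y)\,f(y),\\
R_rf(x)=\sum_{y\in\X_r}M_r(y\mid x)\,w_r(x,y)^2\,f(y).
\end{gather*}
Thus $a_r(x)\le1$ is the probability that a proposal from $x$ is accepted.

\begin{theorem}[Strong Convergence]\label{thm}
Under Assumption~\ref{ass}, fix $r\in\{1,\dots,D\}$. The probability of failing
by stage $r$ is exponentially small in $N$, and almost surely only finitely many
runs do so. As $N\to\infty$,
\[
\|\hat\pi_r^N-\pi_r\|_{\mathrm{TV}}\toAS0,
\]
and for every function $h:\X_r\to\mathbb R$,
\[
\hat\pi_r^N(h)\toAS\pi_r(h),\qquad
\sqrt N\,\bigl(\hat\pi_r^N(h)-\pi_r(h)\bigr)\toD\mathcal N\bigl(0,V_r(h)\bigr).
\]
With $f_r=h-\pi_r(h)$ and $f_{s-1}=Q_sf_s$, the variance is
\begin{equation}\label{eq-var}
V_r(h)=\frac1{Z_r^2}\sum_{s=2}^r\gamma_{s-1}(a_s)\;\gamma_{s-1}(R_sf_s^2).
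\end{equation}
\end{theorem}

\subsection{The Rescaled Particle Measure}

The targets satisfy a linear recursion. By Equation~\ref{eq-weight} and
Assumption~\ref{ass},
\begin{equation}\label{eq-flow}
\gamma_{r-1}(Q_rf)
=\sum_{y\in\X_r}\gamma_r(y)f(y)\sum_{x\text{ parent of }y}L_{r-1}(x\mid y)
=\gamma_r(f).
\end{equation}
This is the only place where the proof uses the assumption. We now rescale the
particles so that they satisfy the same recursion on average.

\begin{definition}[Rescaled Measure]\label{def-m}
Let $m_1=\gamma_1$. For $r\ge2$, let
\[
m_r=\frac{m_{r-1}(a_r)}{N}\sum_{i=1}^N w_r(X_r^i,Y_r^i)\,\delta_{Y_r^i}
\]
if $m_{r-1}(a_r)>0$, and let $m_r=0$ otherwise. We suppress the dependence on
$N$.
\end{definition}

Comparing this with Algorithm~\ref{alg} one stage at a time shows that $m_r$ is
well defined, and that
\begin{equation}\label{eq-ratio}
m_r=0\ \text{ if the run has failed by stage $r$,}\qquad
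m_r(1)>0\ \text{ and }\ \hat\pi_r^N=\frac{m_r}{m_r(1)}\ \text{ otherwise.}
\end{equation}
An accepted pair equals $(x,y)$ with conditional probability
$m_{r-1}(x)M_r(y\mid x)/m_{r-1}(a_r)$. The factor in Definition~\ref{def-m}
cancels this denominator, so $m_r(f)$ has conditional mean $m_{r-1}(Q_rf)$. By
Equation~\ref{eq-flow}, the error at stage $r$ is therefore an error at stage
$r-1$ plus an average of $N$ bounded, centered, conditionally independent terms.
Appendix~\ref{app-main} turns this observation into a proof of
Theorem~\ref{thm}.

\section{Extensions}\label{sec-ext}

This section applies Theorem~\ref{thm} to the specific samplers of
\citet{osullivan2026}. Nothing here is needed for the theorem itself. The proofs
are in Appendices~\ref{app-spaces} and~\ref{app-ext}.

\subsection{The Three Sampling Spaces}

In \emph{graph space}, a state is a plan. In \emph{forest space}, it also
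records a spanning tree of each region. In \emph{linking edge space}, it further
records $r-1$ edges that join those trees into a spanning tree of $G$. Let
$G/\xi$ be the multigraph obtained by contracting each region. The number of
states that induce the plan $\xi$ is, respectively,
\[
n(\xi)=1,\qquad n(\xi)=\tau(\xi),\qquad n(\xi)=\tau(\xi)\,\tau(G/\xi).
\]
Each of them receives mass $\gamma_r(\xi)/n(\xi)$. The total mass is then still
$Z_r$, and the induced distribution on plans is $\pi_r$.

The forward kernel picks a region $H$ with probability $\varphi(H\mid\xi)$ and
draws a fresh uniform spanning tree of $H$. A \emph{cut rule} then selects an
edge to remove and seat counts for the two pieces, among those permitted by the
splitting schedule. The new state keeps whatever its space records. Since the
tree is fresh, the states over the undivided map are interchangeable, and we
treat them as one point. In graph space, the cut rule must give every permitted
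balanced cut the same probability $1/\mathcal K_r$.\footnote{This is what
choosing uniformly among the $\mathcal K_r$ best cuts achieves, when balanced
cuts are ranked first and no tree has more than $\mathcal K_r$ of them.}

The score $J$ is \emph{splittable} for these kernels if every state in
$\X_2,\dots,\X_D$ has a parent. Balance and contiguity are no obstacle to this,
because merging two adjacent balanced regions gives a balanced region. For a
splittable score, the optimal backward kernel is
$L_{r-1}(x\mid y)\propto\gamma_{r-1}(x)M_r(y\mid x)$. The next statement
recovers Theorem~A.7 of \citet{osullivan2026} together with their weight
formulas.

For adjacent regions $A\sim B$ of a plan $\xi$, let $H$ be their union,
$\tilde\xi$ the merged plan, and $\mathcal C(A,B)$ the set of edges between
them. When the state records trees $T_A$ and $T_B$, let $p_e$ be the probability
that the cut rule, applied to $T_A\cup\{e\}\cup T_B$, removes $e$ and assigns
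the seat counts of $A$ and $B$.

\begin{proposition}[Optimal Weights in Each Space]\label{prp-spaces}
Let $J$ be splittable and use the optimal backward kernels. In each of the three
spaces, the conclusions of Theorem~\ref{thm} hold for the induced plans. The
weight of a state $y$ that induces $\xi$ is given by
\begin{equation}\label{eq-opt}
\frac1{w_r(x,y)}=\sum_{A\sim B}\varphi(H\mid\tilde\xi)\,
e^{J(\xi)-J(\tilde\xi)}
\left(\frac{\tau(H)}{\tau(A)\tau(B)}\right)^{\rho-1}b(A,B),
\end{equation}
where the sum runs over merges that the schedule permits, and
\[
b(A,B)=
\begin{cases}
|\mathcal C(A,B)|/\mathcal K_r&\text{in graph space,}\\
\sum_{e\in\mathcal C(A,B)}p_e&\text{in forest space,}\\
p_e\,\tau(G/\xi)/\tau(G/\tilde\xi)&\text{in linking edge space.}
\end{cases}
\]
In the last case, $e$ is the linking edge between $A$ and $B$, and $b(A,B)=0$ if
there is none.
\end{proposition}

Theorem~\ref{thm} applies in the same way to the hierarchical kernels that limit
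county splits, whenever every state has a parent.

\subsection{Adding MCMC Moves}

Let $\widetilde M_r$ be a fixed $\pi_r$-invariant Markov kernel on $\X_r$, such
as a given number of merge--split steps. In the hybrid sampler, each accepted
particle is moved independently by $\widetilde M_r$ and keeps its weight. The
next stage draws from the moved particles. The usual device of enlarging the
state space \citep{delmoral2006} makes this a special case of
Algorithm~\ref{alg}.

\begin{corollary}[Convergence of the Hybrid Sampler]\label{cor-mcmc}
Under Assumption~\ref{ass}, with moves after any or all stages, the conclusions
of Theorem~\ref{thm} hold for the moved particles, with a possibly different
variance.
\end{corollary}

\subsection{Estimating Normalizing Constants}

Let $T_s$ be the number of proposals made at stage $s$. Replacing each exact
acceptance probability in $m_r(1)$ by the observed rate $N/T_s$ gives the
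estimator of \citet{osullivan2026},
\[
\hat Z_r=Z_1\prod_{s=2}^r\frac1{T_s}\sum_{i=1}^N w_s(X_s^i,Y_s^i).
\]

\begin{corollary}[Consistency of the Normalizing Constant]\label{cor-z}
Under Assumption~\ref{ass}, $\hat Z_r\toAS Z_r$.
\end{corollary}

\section{Conclusion}

We have shown that the convergence of gSMC follows from one cancellation. Once
the particle measure is scaled by the acceptance probabilities, every stage is
an ordinary average whose conditional mean is linear in the previous stage. The
resulting proof also bounds the probability of failure and handles MCMC moves at
all stages at once.

Two limitations are shared with the original theorem. First, the result is
asymptotic in $N$ for a fixed map, and our constants do not indicate how many
particles a large map requires. Second, the kernels are fixed in advance.
Choosing $\mathcal K_r$ or the number of MCMC moves from the current particles,
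as is done in practice, would need an additional argument.

\appendix

\section{Proofs}

\subsection{Convergence of the gSMC Algorithm}\label{app-main}

Let $\F_r$ be the $\sigma$-field generated by the first $r$ stages of the run
with $N$ particles. We use the following form of the inequality of
\citet{hoeffding1963}: the average of $N$ independent variables with values in
$[-B,B]$ differs from its mean by $\epsilon$ or more with probability at most
$2e^{-N\epsilon^2/(2B^2)}$.

\begin{lemma}[One Stage]\label{lem-one}
Fix $r\ge2$ and a function $f$ on $\X_r$. Given $\F_{r-1}$, the number $m_r(f)$
is the average of $N$ i.i.d.\ variables $U_i$ with
\[
\E[U_i\mid\F_{r-1}]=m_{r-1}(Q_rf),\qquad
\E[U_i^2\mid\F_{r-1}]=m_{r-1}(a_r)\,m_{r-1}(R_rf^2).
\]
Moreover, $|U_i|\le B$ for a constant $B>0$ that does not depend on $N$.
\end{lemma}

\begin{proof}
Let $c=m_{r-1}(a_r)$. If $c=0$, then $m_{r-1}(x)M_r(y\mid x)=0$ for all
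$x\in\X_{r-1}$ and $y\in\X_r$, so both formulas hold with $U_i=0$. If $c>0$,
each accepted pair has the law of one proposal conditioned on acceptance. By
Equation~\ref{eq-ratio}, the pairs are therefore conditionally i.i.d.\ with
\[
\P(X_r^i=x,\,Y_r^i=y\mid\F_{r-1})=m_{r-1}(x)\,M_r(y\mid x)/c.
\]
Take $U_i=c\,w_r(X_r^i,Y_r^i)f(Y_r^i)$. Summing against this law gives both
formulas. Finally, let $C$ be the largest of the finitely many weights
$w_s(x,y)$. Since $a_s\le1$, we have $m_s(1)\le C\,m_{s-1}(1)$ at every stage.
Hence $|U_i|\le Z_1C^{r-1}\max|f|$.
\end{proof}

\begin{lemma}[Convergence of the Rescaled Measure]\label{lem-conv}
For every $r$ and every function $f$ on $\X_r$, the error
$e_r(f)=m_r(f)-\gamma_r(f)$ has the following properties.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$ there is $\kappa>0$ such that
$\P(|e_r(f)|\ge\epsilon)\le2r\,e^{-\kappa N}$ for all $N$. In particular,
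$e_r(f)\toAS0$ by the Borel--Cantelli lemma.
\item[(ii)] $\sqrt N\,e_r(f)\toD\mathcal N(0,v_r(f))$, where $v_1=0$ and
\[
v_r(f)=v_{r-1}(Q_rf)+\sigma_r^2(f),\qquad
\sigma_r^2(f)=\gamma_{r-1}(a_r)\,\gamma_{r-1}(R_rf^2)-\gamma_r(f)^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $r$, starting from $e_1=0$. For $r\ge2$,
Equation~\ref{eq-flow} gives
\[
e_r(f)=\Delta+e_{r-1}(Q_rf),\qquad \Delta=m_r(f)-m_{r-1}(Q_rf).
\]
By Lemma~\ref{lem-one}, $\Delta$ is the average of the $U_i$ minus its
conditional mean. Hoeffding's inequality, applied given $\F_{r-1}$, yields
$\P(|\Delta|\ge\epsilon/2)\le2e^{-N\epsilon^2/(8B^2)}$. Adding the inductive
bound on $\P(|e_{r-1}(Q_rf)|\ge\epsilon/2)$ proves (i).

For (ii), the conditional variance of $U_i$ is
\[
s_N^2=m_{r-1}(a_r)\,m_{r-1}(R_rf^2)-m_{r-1}(Q_rf)^2\toAS\sigma_r^2(f),
\]
by (i) at stage $r-1$ and Equation~\ref{eq-flow}. Fix $t\in\mathbb R$ and put
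$\psi=e^{-t^2\sigma_r^2(f)/2}$. Conditional independence and Taylor's formula
give
\[
\psi_N:=\E\bigl[e^{\mathrm it\sqrt N\Delta}\bigm|\F_{r-1}\bigr]
=\Bigl(1-\frac{t^2s_N^2}{2N}+O(N^{-3/2})\Bigr)^{N}\toAS\psi,
\]
where the implied constant depends only on $t$ and $B$. Since $e_{r-1}(Q_rf)$ is
$\F_{r-1}$-measurable and $|\psi_N|\le1$, bounded convergence gives
\[
\Bigl|\E\,e^{\mathrm it\sqrt N e_r(f)}
-\psi\;\E\,e^{\mathrm it\sqrt N e_{r-1}(Q_rf)}\Bigr|
\le\E|\psi_N-\psi|\longrightarrow0.
\]
By induction, the first expectation tends to
$\psi\,e^{-t^2v_{r-1}(Q_rf)/2}=e^{-t^2v_r(f)/2}$. L\'evy's continuity theorem
proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Equation~\ref{eq-ratio}, failure by stage $r$ forces $|e_r(1)|=Z_r$.
Lemma~\ref{lem-conv}(i) shows that this has exponentially small probability, and
so almost surely occurs for only finitely many $N$. The same lemma then gives
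$\hat\pi_r^N(h)=m_r(h)/m_r(1)\to\gamma_r(h)/Z_r=\pi_r(h)$ almost surely. Taking
$h$ to be the indicator of each of the finitely many states gives convergence in
total variation.

Now let $f_r=h-\pi_r(h)$, so that $\gamma_r(f_r)=0$. Unless the run has failed,
\[
\sqrt N\,\bigl(\hat\pi_r^N(h)-\pi_r(h)\bigr)=\frac{\sqrt N\,e_r(f_r)}{m_r(1)}.
\]
By Lemma~\ref{lem-conv} and Slutsky's lemma, the left side converges in
distribution to $\mathcal N(0,v_r(f_r)/Z_r^2)$. Equation~\ref{eq-flow} gives
$\gamma_s(f_s)=0$ for all $s\le r$, so unrolling the recursion for $v_r$ yields
Equation~\ref{eq-var}.
\end{proof}

\subsection{The Three Sampling Spaces}\label{app-spaces}

\begin{proof}[Proof of Proposition~\ref{prp-spaces}]
When every state has a parent, the optimal backward kernel is well defined and
satisfies Assumption~\ref{ass}. Thus Theorem~\ref{thm} applies to the states.
Its conclusions pass to the induced plans, because a function of the plan is a
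function of the state and projection does not increase total variation distance.

For the optimal kernel, Equation~\ref{eq-weight} becomes
\[
\frac1{w_r(x,y)}=\sum_{x'\text{ parent of }y}
\frac{\gamma_{r-1}(x')}{\gamma_r(y)}\,M_r(y\mid x').
\]
Each parent induces the plan $\tilde\xi$ for exactly one permitted merge
$A\sim B$. Fix this pair and put
$u=\tau(H)/(\tau(A)\tau(B))=\tau(\tilde\xi)/\tau(\xi)$. For all of its parents,
the ratio of masses is $e^{J(\xi)-J(\tilde\xi)}u^\rho\,n(\xi)/n(\tilde\xi)$. The
kernel produces $A$ and $B$ exactly when it selects $H$, draws a tree
$T_A\cup\{e\}\cup T_B$ with $e\in\mathcal C(A,B)$, and makes the corresponding
cut at $e$. Here $T_A$ and $T_B$ are spanning trees of $A$ and $B$.

In graph space there is one candidate parent, and any of the
$\tau(A)\tau(B)|\mathcal C(A,B)|$ such trees will do. In forest space there are
$\tau(H)$ candidates, one for each old tree on $H$, and $y$ determines $T_A$ and
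$T_B$. Linking edge space is the same, except that $y$ also determines $e$ and
the parent keeps the other linking edges. Each tree is drawn with probability
$1/\tau(H)$, so the counts are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{lcc}
\hline
\text{space}&n(\xi)/n(\tilde\xi)&\sum_{x'}M_r(y\mid x')\\
\hline
\text{graph}&1&\varphi(H\mid\tilde\xi)\,u^{-1}|\mathcal C(A,B)|/\mathcal K_r\\
\text{forest}&u^{-1}&\varphi(H\mid\tilde\xi)\sum_{e\in\mathcal C(A,B)}p_e\\
\text{linking edge}&u^{-1}\,\tau(G/\xi)/\tau(G/\tilde\xi)&\varphi(H\mid\tilde\xi)\,p_e\\
\hline
\end{array}
\]
In each row, the product of the two entries is
$\varphi(H\mid\tilde\xi)\,u^{-1}b(A,B)$. This gives Equation~\ref{eq-opt}.
\end{proof}

\subsection{MCMC Moves and Normalizing Constants}\label{app-ext}

\begin{proof}[Proof of Corollary~\ref{cor-mcmc}]
Take $\widetilde M_r$ to be the identity at stage $1$ and at stages without
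moves. Let a state be a pair $(y,y')$, recording a particle before and after its
move, and define
\begin{align*}
\gamma_r'(y,y')&=\gamma_r(y)\,\widetilde M_r(y'\mid y),\\
M_r'(y,y'\mid x,x')&=M_r(y\mid x')\,\widetilde M_r(y'\mid y),\\
L_{r-1}'(x,x'\mid y,y')&=L_{r-1}(x'\mid y)\,\gamma_{r-1}'(x,x')/\gamma_{r-1}(x'),
\end{align*}
with a proposal rejected when $y\notin\X_r$. By invariance, the second marginal
of $\gamma_r'$ is $\gamma_r$, so $L_{r-1}'$ sums to one. It is positive only if
$\gamma_{r-1}'(x,x')>0$ and $x'$ is a parent of $y$, so Assumption~\ref{ass}
holds for the pairs. Their weight in Equation~\ref{eq-weight} simplifies to
$w_r(x',y)$. Hence Algorithm~\ref{alg} on pairs is the hybrid sampler. Apply
Theorem~\ref{thm} and project onto the second coordinate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-z}]
Let $q_s=\hat\pi_{s-1}^N(a_s)$. Unless the run has failed by stage $r$,
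Definition~\ref{def-m} gives $m_r(1)=\hat Z_r\prod_{s=2}^r(q_sT_s/N)$. Since
$m_r(1)\toAS Z_r$, it suffices to show that $q_sT_s/N\toAS1$, where we set this
quantity to $1$ if $m_{s-1}(a_s)=0$.

Otherwise, given $\F_{s-1}$, it is an average of $N$ independent copies of
$q_sK$, where $K\ge1$ is geometric with success probability $q_s$. We have
$\E[q_sK]=1$ and $\E K^4\le\E[K(K+1)(K+2)(K+3)]=24/q_s^4$, so
$\E(q_sK-1)^4\le25$. Expanding the fourth power of the average gives
$\E(q_sT_s/N-1)^4\le75/N^2$. Markov's inequality and the Borel--Cantelli lemma
complete the proof.
\end{proof}

\end{document}
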